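# A Short Proof of the Bicriteria Guarantee for DR-Submodular Cover on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Soma and Yoshida gave a decreasing threshold algorithm for the DR-submodular cover problem, with a logarithmic bicriteria guarantee and a running time polylogarithmic in the coordinate bound $r$. We give a short, self-contained proof of their theorem. We split the unmet demand exactly among the units of an optimal solution. The cost bound then follows from one inequality about a single step, and the coverage bound follows from the same splitting. The proof uses no linear program and no summation by parts, and it improves the loss due to thresholding from $(1-\epsilon)^{-2}$ to the tight factor $(1-\epsilon)^{-1}$. We also show that the theorem as printed needs two small corrections: the loop must make one more pass, and values of $\epsilon$ above $2/3$ must be capped. With these, we obtain the stated ratio, coverage and running time for all $0<\epsilon,\delta<1$.

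## 1 Introduction

Let $S$ be a set of $n$ elements, and let $\chi_s$ be the unit vector of $s\in S$. A function $f:\mathbb Z_+^S\to\mathbb R_+$ is *DR-submodular* if

$$f(x+\chi_s)-f(x)\ \ge\ f(y+\chi_s)-f(y)\qquad(x\le y,\ s\in S).$$

This extends the diminishing returns of submodular set functions to models in which an item can be bought many times, such as budget allocation. Given a monotone DR-submodular $f$, a subadditive cost $c:\mathbb Z_+^S\to\mathbb R_+$, a demand $\alpha>0$ and an integer $r\ge1$, the *DR-submodular cover problem* is

$$\text{minimize } c(x)\qquad\text{subject to } f(x)\ge\alpha,\quad \mathbf 0\le x\le r\mathbf 1. \tag{1}$$

The problem is due to Soma and Yoshida [10]. Their main result, Theorem 3.2 of [10], concerns a threshold algorithm that runs in time $O\big(\frac n\epsilon\log\frac{nrc_{\max}}{\delta c_{\min}}\log r\big)$. It states that the algorithm reaches value $(1-\delta)\alpha$ at a cost of at most $(1+3\epsilon)\rho\,(1+\log\frac d\beta)$ times the optimum. Here $\rho$ is the curvature of $c$, $d$ is the largest value of $f$ at a unit vector, and $\beta$ is the smallest positive increment of $f$. This paper is about the proof of that result.

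### 1.1 Our Contribution

**A one-step analysis.** The proof in [10] bounds the deficit $\alpha-f(x)$ by the sum of the marginal gains of the optimal units, each added to $x$ separately. Upper bounds at two different times cannot be subtracted. The proof therefore introduces two sequences of prices and sums by parts twice over the whole run, using the monotonicity of one sequence. It then bounds the resulting charges in a separate claim.

We add the optimal units to $x$ one after another. Their marginal gains then sum to *exactly* the deficit, so we can subtract: the gain of a step equals the total decrease of these marginals. Each step is paid for on the spot by the drop in a potential. The price sequences, both summations by parts, and the two structural lemmas of [10] are no longer needed. Section 5 contains the entire argument.

**The exact guarantee.** For the algorithm as printed in [10], we prove the cost ratio $\frac{\rho}{1-\epsilon}(1+\log\frac d\beta)$ and the coverage $(1-\frac{\delta}{1-\epsilon})\alpha$. Neither factor $\frac1{1-\epsilon}$ can be improved (Section 4). In particular, the printed theorem is not literally true: its loop stops one pass too early, and the factor $1+3\epsilon$ fails for $\epsilon>2/3$. Adjusting the two input parameters repairs both points and gives the full guarantee claimed in [10].

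### 1.2 Related Work

For set functions with linear costs, Wolsey [12] proved the ratio $1+\log\frac d\beta$ for the greedy algorithm by linear programming duality. Wan et al. [11] treated submodular costs by a charging argument. That argument is the model for [10] and for the later analysis of Crawford, Kuhnle and Thai [4], and it needs monotone prices. The familiar argument in which the deficit decays geometrically is short (see, e.g., [2]), but for unequal costs it gives a ratio in terms of $\alpha/\beta$ or $1/\delta$ instead of $d/\beta$. The reduction to set functions of Ene and Nguyen [5] bundles units together, which can increase $d$ by a factor of order $r$.

The ingredients of our proof have precedents. The closest is the work of Gupta and Levin on online submodular cover [7]. To analyze a phase that buys the cheapest useful element, they order an optimal solution and record how much each purchase lowers each of its successive marginals. This is the splitting we use. A related hybrid of a greedy prefix and an optimal policy appears in Hellerstein, Kletenik and Parthasarathy [9].

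Gupta and Levin [8] also use a concave potential of successive marginals. They apply it to their algorithm's own ordering to bound recourse, and they invoke [12] for the approximation ratio. Gupta, Lee and Li [6] use a harmonic potential in local search for set cover. For coverage functions, our accounting is essentially that of Chvátal [3]. Finally, Claim 5.1 below is the usual invariant of decreasing thresholds [1, 10], and we reprove it. Our contribution is to combine these ideas into a direct proof of the theorem of [10].

### 1.3 Organization of This Paper

Section 2 fixes the notation. Section 3 recalls the algorithm and states the theorem. Section 4 gives two examples showing that the corrections are necessary. Section 5, which does not depend on these examples, proves the theorem. Section 6 concludes.

## 2 Preliminaries

Write $f(y\mid x):=f(x+y)-f(x)$. Thus $f$ is monotone and DR-submodular exactly when every increment $f(\chi_s\mid x)$ is nonnegative and nonincreasing in $x$. Logarithms are natural, and inside $O(\cdot)$ they are taken to be at least $1$. Evaluating $f$ or $c$ takes unit time.

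We assume $f(\mathbf 0)<\alpha\le f(r\mathbf 1)$, since otherwise (1) is trivial or infeasible. Buying nothing is free, and every other vector has positive cost. Put

$$c_s:=c(\chi_s),\qquad c_{\min}:=\min_s c_s,\qquad c_{\max}:=\max_s c_s,\qquad \ell(x):=\sum_{s\in S}c_s\,x(s).$$

Subadditivity, that is, $c(x+y)\le c(x)+c(y)$, gives $c(x)\le\ell(x)$.

We replace $f(x)$ by $\min\{f(z),\alpha\}$, where $z$ is the coordinate-wise minimum of $x$ and $r\mathbf 1$. The increment of the new function in direction $s$ is $0$ if $x(s)\ge r$, and $\min\{f(\chi_s\mid z),\max\{\alpha-f(z),0\}\}$ otherwise. This is nonnegative and nonincreasing in $x$, so the new function is monotone and DR-submodular. It defines the same problem, and it satisfies

$$f\le\alpha,\qquad\text{and}\qquad f(\chi_s\mid x)=0\ \text{ whenever } x(s)\ge r. \tag{2}$$

The truncation at $\alpha$ is also made in [10], before the parameters below are defined. The truncation at $r\mathbf 1$ changes no value that the algorithm reads, and it cannot decrease $\beta$.

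## 3 Algorithm for the DR-submodular Cover

Define

$$d:=\max_s f(\chi_s),\qquad \beta:=\min\{f(\chi_s\mid x): f(\chi_s\mid x)>0\},\qquad \rho:=\min_{x^*\text{ optimal}}\frac{\ell(x^*)}{c(x^*)}.$$

Every increment is at most $f(\chi_s\mid\mathbf 0)\le d$, so $0<\beta\le d\le\alpha$. Fix an optimal solution $x^*$ with $\ell(x^*)=\rho\,c(x^*)$.

The following is the algorithm of [10]. We call one execution of line 4 a *step*, and one iteration of the outer loop a *pass*.

**Algorithm 1** (decreasing threshold, with parameters $0<\epsilon,\delta<1$)

1. Set $x\leftarrow\mathbf 0$, $\ \theta\leftarrow d/c_{\min}$, $\ \tau\leftarrow\delta d/(nrc_{\max})$.
2. **While** $\theta\ge\tau$:
3. &emsp;**For** each $s\in S$:
4. &emsp;&emsp;Find by binary search the largest $k\in\{0,\dots,r-x(s)\}$ with $f(k\chi_s\mid x)\ge\theta kc_s$, and set $x\leftarrow x+k\chi_s$.
5. &emsp;&emsp;**If** $f(x)\ge\alpha$, **return** $x$.
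6. &emsp;Set $\theta\leftarrow(1-\epsilon)\theta$.
7. **Return** $x$.

**Definition 3.1.** A vector $x\in\mathbb Z_+^S$ is a *$(\gamma,\delta)$-bicriteria approximate solution* if $x\le r\mathbf 1$, $c(x)\le\gamma\,c(x^*)$ and $f(x)\ge(1-\delta)\alpha$.

**Theorem 3.2.** *Let $0<\epsilon,\delta<1$.*

*(i) Algorithm 1 runs in $O\big(\frac n\epsilon\log\frac{nrc_{\max}}{\delta c_{\min}}\log r\big)$ time and returns $\mathbf 0\le x\le r\mathbf 1$ with*

$$c(x)\le\frac{\rho}{1-\epsilon}\Big(1+\log\frac d\beta\Big)c(x^*),\qquad f(x)\ge\Big(1-\frac{\delta}{1-\epsilon}\Big)\alpha .$$

*(ii) When called with $\epsilon':=\min\{\epsilon,\frac23\}$ and $\delta':=(1-\epsilon')\delta$, it returns a $\big((1+3\epsilon)\rho(1+\log\frac d\beta),\ \delta\big)$-bicriteria approximate solution within the same time bound.*

Part (ii) is the guarantee of [10]. For $\epsilon\le2/3$, the change of parameters only allows the loop one additional pass.

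### 3.1 Discussion

**Range of $\epsilon$.** The proof in [10] ends with the estimate $(1-\epsilon)^{-2}\le1+3\epsilon$, which requires $\epsilon\le(5-\sqrt{13})/6\approx0.23$. Part (i) gives the factor $1+3\epsilon$ for all $\epsilon\le2/3$, which is the whole range in which it is true.

**Integer-valued Case.** If $f$ and $\alpha$ are integral, the proof in Section 5 works with $\lceil t\rceil$ in place of $\max\{t,\beta\}$. The factor $1+\log\frac d\beta$ then becomes $H(d)=1+\frac12+\dots+\frac1d$.

**The Ordinary Greedy Algorithm.** The cost analysis never compares the thresholds of different steps. It therefore also covers the ordinary greedy algorithm: take $\epsilon=0$, $k=1$, and $\theta=\max_s f(\chi_s\mid x)/c_s$. This recovers the ratios $1+\log\frac d\beta$ of [12] and $\rho H(d)$ of [11].

## 4 Examples

Both examples use linear costs and run Algorithm 1 with unadjusted parameters. We specify $f$ on the box $\mathbf 0\le x\le r\mathbf 1$.

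**The additional pass is necessary.** Let $n=10$, $r=1$, $c_s=1$ for all $s$, and

$$f(x)=33x(1)+x(2)+\dots+x(10),\qquad\alpha=42.$$

Take $\epsilon=1/2$ and $\delta=1/6$, so that $\tau=33/60$. The last threshold used is $33/32>1$. Hence the output is $\chi_1$, and its value is $33<35=(1-\delta)\alpha$.

The same happens for every $\epsilon$. Let $1<\lambda<\frac1{1-\epsilon}$ and $q=(1-\epsilon)^j$ with $j$ large. Use $f(x)=x(1)+\frac q\lambda\sum_{i=2}^n x(i)$, $\alpha=f(\mathbf 1)$ and $\delta=\lambda n(1-\epsilon)q$. The last threshold used is $q$, so the output is again $\chi_1$. As $j\to\infty$,

$$\frac{\alpha-f(\chi_1)}{\delta\alpha}\ \longrightarrow\ \frac{n-1}{\lambda^2n(1-\epsilon)},$$

which is arbitrarily close to $\frac1{1-\epsilon}$ for large $n$ and $\lambda$ near $1$.

**The cap on $\epsilon$ is necessary.** Let $S=\{u,a,b\}$, scanned in this order, with $c_u=1$, $c_a=\frac1{1-\epsilon}$ and $c_b=1+\eta$ for a small $\eta>0$. Let

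$$f(x)=\min\{x(u),1\}+\min\{x(a)+x(b),r\},\qquad\alpha=r+1.$$

Here $d=\beta=\rho=1$. The first pass buys only $\chi_u$, and the second buys $r\chi_a$. The total cost is $1+\frac r{1-\epsilon}$, whereas $\chi_u+r\chi_b$ is feasible and costs $1+r(1+\eta)$. The ratio tends to $\frac1{1-\epsilon}$ as $r\to\infty$ and $\eta\to0$, and this exceeds $1+3\epsilon$ when $\epsilon>2/3$.

## 5 Proof of Theorem 3.2

**Claim 5.1.** *Throughout the run, $f(\chi_s\mid x)\le\frac{\theta c_s}{1-\epsilon}$ for every $s\in S$.*

*Proof.* This holds initially because $d\le\theta c_s$, and increasing $x$ preserves it. To see that line 6 preserves it, it suffices to show that the step for $s$ brings the increment in direction $s$ down to at most $\theta c_s$. If the step fills coordinate $s$ up to $r$, the increment is $0$ by (2). Otherwise $k$ satisfies the test in line 4 and $k+1$ fails it, so

$$f(\chi_s\mid x+k\chi_s)=f((k+1)\chi_s\mid x)-f(k\chi_s\mid x)<\theta c_s.\qquad\square$$

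*Proof of Theorem 3.2.* Write $x^*=\chi_{s_1}+\dots+\chi_{s_m}$, where $m\le nr$, and define

$$g_j(x):=f(\chi_{s_j}\mid x+\chi_{s_1}+\dots+\chi_{s_{j-1}}).$$

By DR-submodularity, $g_j$ is nonincreasing and $0\le g_j(x)\le f(\chi_{s_j}\mid x)\le d$. Since $f(x+x^*)=\alpha$ by (2) and monotonicity, telescoping gives

$$\sum_{j=1}^m g_j(x)=\alpha-f(x). \tag{3}$$

**Cost.** Consider a step from $x$ to $x'=x+k\chi_s$. By line 4 and (3),

$$kc_s\ \le\ \frac{f(x')-f(x)}{\theta}\ =\ \sum_{j=1}^m\frac{g_j(x)-g_j(x')}{\theta}\ \le\ \sum_{j=1}^m\frac{c_{s_j}}{1-\epsilon}\int_{g_j(x')}^{g_j(x)}\frac{dt}{\max\{t,\beta\}}. \tag{4}$$

The last inequality holds term by term. If $g_j(x)=0$, both terms vanish. Otherwise $f(\chi_{s_j}\mid x)$ is positive and hence at least $\beta$. By Claim 5.1, every $t\le g_j(x)$ then satisfies

$$\max\{t,\beta\}\le f(\chi_{s_j}\mid x)\le\frac{\theta c_{s_j}}{1-\epsilon}.$$

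Now sum (4) over all steps. For each $j$, the ranges of integration are consecutive subintervals of $[0,d]$. The output $x$ therefore satisfies

$$c(x)\le\ell(x)\le\frac{\ell(x^*)}{1-\epsilon}\int_0^d\frac{dt}{\max\{t,\beta\}}=\frac{\rho}{1-\epsilon}\Big(1+\log\frac d\beta\Big)c(x^*).$$

**Coverage.** Line 4 keeps $\mathbf 0\le x\le r\mathbf 1$. If the algorithm returns in line 5, then $f(x)\ge\alpha$. If it returns in line 7, then $\theta<\tau$, and (3) and Claim 5.1 give

$$\alpha-f(x)=\sum_{j=1}^m g_j(x)\le nr\cdot\frac{\tau c_{\max}}{1-\epsilon}=\frac{\delta d}{1-\epsilon}\le\frac{\delta\alpha}{1-\epsilon}.$$

**Running time.** For $k\ge1$, the quotient $f(k\chi_s\mid x)/k$ is the average of the first $k$ terms of a nonincreasing sequence, so it is nonincreasing in $k$. Hence binary search is valid, and a step takes $O(\log r)$ time. A pass has at most $n$ steps. Since $1-\epsilon\le e^{-\epsilon}$, there are at most $1+\frac1\epsilon\log\frac{nrc_{\max}}{\delta c_{\min}}$ passes. This proves (i).

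For (ii), apply (i) to $\epsilon'$ and $\delta'$. We have $\frac{\delta'}{1-\epsilon'}=\delta$. Also $(1+3\epsilon')(1-\epsilon')=1+\epsilon'(2-3\epsilon')\ge1$, so $\frac1{1-\epsilon'}\le1+3\epsilon$. The time bound is unchanged because $\epsilon'\ge\frac23\epsilon$ and $\delta'\ge\frac13\delta$. $\square$

## 6 Conclusions

The bicriteria guarantee for DR-submodular cover rests on the threshold invariant and the identity (3). Together they give the coverage bound immediately. They also give (4), which says that every step is paid for by the drop in the potential

$$\frac1{1-\epsilon}\sum_{j=1}^m c_{s_j}\int_0^{g_j(x)}\frac{dt}{\max\{t,\beta\}}.$$

The same argument determines the exact loss caused by thresholding and covers the classical greedy algorithm.
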